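\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\Vert#1\Vert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{An elementary proof of the irregularity of duality-based
reformulations in bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bilevel optimization problem with a convex lower level can be turned into a
single-level one by means of Lagrange, Wolfe, or Mond--Weir duality.
Dempe and Mehlitz showed that the resulting problems violate the
Mangasarian--Fromovitz constraint qualification, or a nonsmooth version of it,
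at their feasible points. They apply necessary optimality conditions to
auxiliary problems and need an additional hypothesis in the Lagrange case.
We give proofs of a few lines which use no optimality conditions.
In the Lagrange case, the product rule yields an explicit abnormal multiplier.
This removes the additional hypothesis and answers a question of Dempe and
Mehlitz. In the other two cases, it suffices to evaluate the gradient
inequality for the lower-level Lagrangian along a straight line.
\end{abstract}

\noindent\textbf{MSC:} 90C30, 90C33, 90C46

\section{Introduction}\label{sec:introduction}

In bilevel optimization, some of the variables are required to solve a second
optimization problem, the lower-level problem, which is parametrized by the
remaining ones. The two classical ways of expressing this requirement through
equations and inequalities lead to irregular constraint systems.
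The lower-level Karush--Kuhn--Tucker (KKT) conditions contain complementarity
constraints, which rule out the Mangasarian--Fromovitz constraint qualification
(MFCQ), see \cite[Proposition~1.1]{YeZhuZhu1997}.
If the lower-level optimal value function is used instead, then a nonsmooth
version of MFCQ fails under mild assumptions,
see \cite[Proposition~3.2]{YeZhu1995}.

A third option is to ask for primal feasibility, dual feasibility, and a
nonpositive duality gap at the lower level. It has been explored for the
Lagrange dual in \cite{OuattaraAswani2018}, for the Wolfe dual in
\cite{LiLinZhangZhu2023}, and for the Mond--Weir dual in \cite{LiLinZhu2024}.
A recent comparison of the resulting feasible sets is given in
\cite{DeyEtAl2026}. The Wolfe and Mond--Weir reformulations contain a copy $z$
of the lower-level variable $y$. Failure of MFCQ at feasible points with $z=y$
was proved in \cite[Theorem~4.3]{LiLinZhangZhu2023} and
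\cite[Theorem~4.1]{LiLinZhu2024}, and both papers give an example where MFCQ
holds at a point with $z\neq y$.

Dempe and Mehlitz \cite{DempeMehlitz2024} noticed that weak duality fails in
these examples. Their main result, which consists of
\cite[Theorems~4.5, 4.14, and~4.20]{DempeMehlitz2024}, addresses convex
lower-level problems. It says that MFCQ fails at \emph{every} feasible point of
the Wolfe and Mond--Weir reformulations, and that its nonsmooth version fails
at every feasible point of the Lagrange reformulation where a certain condition
on a singular subdifferential holds. Whether this condition can be dropped is
left open at the end of \cite[Section~4.1]{DempeMehlitz2024}.
Their proofs, the only ones we are aware of, follow the pattern of
\cite{YeZhu1995}: a feasible point minimizes the duality gap subject to other
constraints, and a multiplier rule for this auxiliary problem supplies an
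abnormal multiplier. The paper \cite{DempeMehlitz2024} also carries the
comparison of minimizers from \cite{BenkoMehlitz2021,DempeDutta2012} over to
the three reformulations. We do not revisit that part.

In this note, we prove all three irregularity statements without auxiliary
problems, multiplier rules, or subdifferential calculus. The idea is to use the
estimates \emph{behind} weak duality rather than weak duality itself. These
estimates remain valid at points which are not dual feasible, so there is no
need to move within the dual feasible set. In the Lagrange case, our argument
requires neither the additional condition nor convexity, which settles the open
question.

We proceed as follows. Section~\ref{sec:preliminaries} fixes the notation and
recalls the constraint qualifications. The three reformulations are stated in
Section~\ref{sec:problem}. Section~\ref{sec:main} contains the theorems, their
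proofs, and a comparison with the earlier arguments.
We conclude in Section~\ref{sec:conclusions}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Notation}\label{sec:notation}

We write $h'(w)$ for the Jacobian of a mapping $h$ at $w$, and $\nabla_2$ for
the gradient with respect to the second block of variables.
Let $\phi\colon\R^s\to\R\cup\{\infty\}$ be lower semicontinuous and finite at
$\bar w$. A vector $\eta$ is a regular subgradient of $\phi$ at $\bar w$ if
\[
	\phi(w)\geq\phi(\bar w)+\eta^\top(w-\bar w)+o(\norm{w-\bar w}).
\]
The limiting subdifferential $\partial\phi(\bar w)$ consists of all limits of
regular subgradients taken at points $w^k\to\bar w$ with
$\phi(w^k)\to\phi(\bar w)$. This is the set which is described via normals to
the epigraph in \cite{DempeMehlitz2024}, see
\cite[Definition~8.3, Theorem~8.9]{RockafellarWets1998}.
It contains all regular subgradients at $\bar w$. In particular, for a
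differentiable function $c\colon\R^s\to\R$, the definition gives
\begin{equation}\label{eq:minorant}
	\phi\geq c\ \text{ on }\R^s,\quad\phi(\bar w)=c(\bar w)
	\qquad\Longrightarrow\qquad
	\nabla c(\bar w)\in\partial\phi(\bar w).
\end{equation}

\subsection{Constraint qualifications}\label{sec:CQ}

Let $q_1,\ldots,q_\nu\colon\R^s\to\R\cup\{\infty\}$ be lower semicontinuous,
let $h$ be a continuously differentiable mapping on $\R^s$, and let $\bar w$
satisfy
\begin{equation}\label{eq:CS}\tag{CS}
	q_i(w)\leq 0\quad(i=1,\ldots,\nu),\qquad h(w)=0.
\end{equation}
The equations may be absent. An \emph{abnormal multiplier} at $\bar w$ is a
pair $(v,\mu)\neq 0$ such that
\[
	0\in\sum_{i=1}^\nu v_i\,\partial q_i(\bar w)+h'(\bar w)^\top\mu,
	\qquad
	v_i\geq 0,\quad v_i\,q_i(\bar w)=0\quad(i=1,\ldots,\nu).
\]
As in \cite{DempeMehlitz2024}, the nonsmooth MFCQ (NSMFCQ) is said to hold at
$\bar w$ if no abnormal multiplier exists. For continuously differentiable
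$q_1,\ldots,q_\nu$, this condition is MFCQ.

The next lemma merely restates that MFCQ provides a direction as in its
original definition \cite{MangasarianFromovitz1967}. We include the standard
argument for completeness.

\begin{lemma}\label{lem:ray}
Let the data of \eqref{eq:CS} be continuously differentiable, and let MFCQ hold
at $\bar w$. Then there are $d\in\R^s$ and $\kappa>0$ such that
\begin{equation}\label{eq:ray}
	h(\bar w+td)=o(t),\qquad
	q_i(\bar w+td)\leq-\kappa t\quad\text{for all $i$ and all small $t>0$.}
\end{equation}
\end{lemma}
\begin{proof}
Put $I:=\{i\,|\,q_i(\bar w)=0\}$. By first-order expansion, and by continuity
for $i\notin I$, it suffices to find $d$ with $h'(\bar w)d=0$ and
$q_i'(\bar w)d<0$ for all $i\in I$. If $I$ is empty, take $d:=0$.
Otherwise, let $P$ be the orthogonal projector onto $\ker h'(\bar w)$, and let
$-d$ be the point of least norm in the convex hull of
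$\{P\nabla q_i(\bar w)\,|\,i\in I\}$. As $\ker P$ is the range of
$h'(\bar w)^\top$, MFCQ gives $d\neq 0$. Hence, $h'(\bar w)d=0$ and
$q_i'(\bar w)d=(P\nabla q_i(\bar w))^\top d\leq-\norm{d}^2<0$ for all $i\in I$.
\end{proof}

\section{The bilevel optimization problem and its duality-based
reformulations}\label{sec:problem}

We work in the setting of \cite[Section~4]{DempeMehlitz2024}.
Let $f\colon\R^n\times\R^m\to\R$ and $g\colon\R^n\times\R^m\to\R^p$ be twice
continuously differentiable, let $G\colon\R^n\to\R^r$ be continuously
differentiable, and put $X:=\{x\,|\,G(x)\leq 0\}$.
For each $x\in X$, the functions $f(x,\cdot)$ and
$g_1(x,\cdot),\ldots,g_p(x,\cdot)$ are assumed to be convex.
Given an objective function $F$, which will play no role, the optimistic
bilevel optimization problem reads
\begin{equation}\tag{OBOP}
	\min_{x,y}\bigl\{F(x,y)\,\big|\,x\in X,\
	y\in\operatorname{argmin}_z\{f(x,z)\,|\,g(x,z)\leq 0\}\bigr\}.
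\end{equation}
The lower-level Lagrangian and the associated dual function are
\[
	L(x,y,u):=f(x,y)+u^\top g(x,y),\qquad
	\psi_\ell(x,u):=
	\begin{cases}
		\inf_{z\in\R^m}L(x,z,u)&u\geq 0,\\
		-\infty&\text{otherwise.}
	\end{cases}
\]
Each of the three reformulations minimizes $F(x,y)$ subject to the common
constraints
\begin{equation}\label{eq:common}
	G(x)\leq 0,\qquad g(x,y)\leq 0,\qquad -u\leq 0
\end{equation}
and some further ones. The Lagrange dual reformulation has the variables
$(x,y,u)$ and the constraints
\begin{equation}\label{eq:LD}\tag{LD$_\textup{ref}$}
	\eqref{eq:common},\qquad \chi(x,y,u):=f(x,y)-\psi_\ell(x,u)\leq 0.
\end{equation}
Note that $\chi$ is lower semicontinuous, being the sum of a supremum of
continuous functions and the indicator function of a closed set.
The Wolfe and Mond--Weir dual reformulations have the variables $(x,y,z,u)$ and
the constraints
\begin{equation}\label{eq:WD}\tag{WD$_\textup{ref}$}
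	\eqref{eq:common},\qquad f(x,y)-L(x,z,u)\leq 0,\qquad\nabla_2L(x,z,u)=0
\end{equation}
and
\begin{equation}\label{eq:MWD}\tag{MWD$_\textup{ref}$}
	\eqref{eq:common},\quad f(x,y)-f(x,z)\leq 0,\quad
	-u^\top g(x,z)\leq 0,\quad\nabla_2L(x,z,u)=0,
\end{equation}
respectively.

\section{Irregularity of the duality-based reformulations}\label{sec:main}

We treat the three reformulations in turn and then compare the arguments with
those of \cite{DempeMehlitz2024}.

\subsection{The Lagrange dual reformulation}\label{sec:Lagrange}

The following result is \cite[Theorem~4.5]{DempeMehlitz2024} without its
hypothesis on the singular subdifferential of $\chi$.

\begin{theorem}\label{thm:Lagrange}
NSMFCQ fails at every feasible point $\bar w=(\bar x,\bar y,\bar u)$ of
\eqref{eq:LD}. An abnormal multiplier is obtained by assigning the weights
\[
	0,\qquad\bar u,\qquad -g(\bar x,\bar y),\qquad 1
\]
to the constraints $G(x)\leq 0$, $g(x,y)\leq 0$, $-u\leq 0$, and
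$\chi(x,y,u)\leq 0$, respectively.
\end{theorem}
\begin{proof}
For all $(x,y,u)$, we have $\psi_\ell(x,u)\leq L(x,y,u)$, that is,
\[
	\chi(x,y,u)\geq c(x,y,u):=-u^\top g(x,y).
\]
Feasibility of $\bar w$ gives $0\geq\chi(\bar w)\geq c(\bar w)\geq 0$.
Hence, $\chi(\bar w)=0$ and $\bar u_ig_i(\bar x,\bar y)=0$ for all $i$, so the
weights, which are nonnegative, vanish on inactive constraints.
Moreover, $\nabla c(\bar w)\in\partial\chi(\bar w)$ by \eqref{eq:minorant}.
With all gradients taken with respect to $(x,y,u)$, the product rule reads
\[
	\sum_{i=1}^p\bar u_i\,\nabla g_i(\bar x,\bar y)
	+\sum_{i=1}^p\bigl(-g_i(\bar x,\bar y)\bigr)\nabla(-u_i)
	+\nabla c(\bar w)=0,
\]
and this is the required relation.
\end{proof}

Convexity has not been used. The inequality $\chi\geq c$ is the textbook route
to complementary slackness, and it serves this purpose for the present
reformulations in \cite[proof of Theorem~1]{DeyEtAl2026}. The weights are the
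familiar abnormal multiplier of a complementarity system,
cf.\ \cite[Proposition~1.1]{YeZhuZhu1997}. Our observation is that $\chi\geq c$
holds on the whole space and therefore passes this multiplier on to
\eqref{eq:LD}, however irregular $\psi_\ell$ may be.

\subsection{The Wolfe dual reformulation}\label{sec:Wolfe}

From now on, we write $w=(x,y,z,u)$ and
\[
	\gamma(w):=f(x,y)-L(x,z,u),\qquad h(w):=\nabla_2L(x,z,u).
\]
If $w$ satisfies \eqref{eq:common}, then $f(x,y)\geq L(x,y,u)$, and
$L(x,\cdot,u)$ is convex. The gradient inequality for this function thus yields
\begin{equation}\label{eq:key}
	\gamma(w)\geq L(x,y,u)-L(x,z,u)\geq h(w)^\top(y-z)
	\qquad\text{whenever \eqref{eq:common} holds.}
\end{equation}
For $h(w)=0$, this is the usual proof of Wolfe's weak duality theorem
\cite{Wolfe1961}. Keeping the right-hand side, we obtain
\cite[Theorem~4.14]{DempeMehlitz2024} at once.

\begin{theorem}\label{thm:Wolfe}
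MFCQ fails at every feasible point of \eqref{eq:WD}.
\end{theorem}
\begin{proof}
Suppose that MFCQ holds at a feasible point $\bar w$. Take $d$ and $\kappa$ as
in \eqref{eq:ray}, and put $w_t=(x_t,y_t,z_t,u_t):=\bar w+td$.
For small $t>0$, the point $w_t$ satisfies \eqref{eq:common}, and $y_t-z_t$
stays bounded. Hence, \eqref{eq:ray} and \eqref{eq:key} give
\[
	-\kappa t\geq\gamma(w_t)\geq h(w_t)^\top(y_t-z_t)=o(t),
\]
which contradicts $\kappa>0$.
\end{proof}

The upper-level constraint enters through \eqref{eq:key}, because convexity is
available for $x\in X$ only. The next example shows that it has to enter any
proof.

\begin{example}\label{ex:X}
Let $n=m=p=r=1$, $G(x):=-x$, $f(x,y):=xy^2$, and $g(x,y):=y$. Then
\[
	\gamma(w)=xy^2-xz^2-uz,\qquad h(w)=2xz+u,
\]
and $\bar w:=(0,0,1,0)$ is feasible to \eqref{eq:WD} with $\gamma(\bar w)=0$
and $h'(\bar w)=(2,0,0,1)\neq 0$. At the points $(-t,-t,1,2t)$, we have
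\[
	g=-t,\qquad -u=-2t,\qquad\gamma=-t-t^3,\qquad h=0.
\]
Thus, MFCQ holds at $\bar w$ once the constraint $G(x)\leq 0$ is deleted.
\end{example}

The auxiliary problem in the proof of \cite[Theorem~4.14]{DempeMehlitz2024}
minimizes $\gamma$ without the constraint $x\in X$, and the point $\bar w$ from
Example~\ref{ex:X} is not a local minimizer of it. This is a minor matter, as
that proof works once $G(x)\leq 0$ is added to the auxiliary problem.

\subsection{The Mond--Weir dual reformulation}\label{sec:MondWeir}

Inequality \eqref{eq:key} also yields \cite[Theorem~4.20]{DempeMehlitz2024},
so no facts about Mond--Weir duality are needed.

\begin{theorem}\label{thm:MondWeir}
MFCQ fails at every feasible point of \eqref{eq:MWD}.
\end{theorem}
\begin{proof}
The constraint functions $f(x,y)-f(x,z)$ and $-u^\top g(x,z)$ of \eqref{eq:MWD}
add up to $\gamma(w)$. If MFCQ held at a feasible point $\bar w$, then
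\eqref{eq:ray} and \eqref{eq:key} would give the contradiction
$-2\kappa t\geq\gamma(w_t)\geq h(w_t)^\top(y_t-z_t)=o(t)$
for $w_t:=\bar w+td$ and small $t>0$.
\end{proof}

The same proof covers the extended Mond--Weir reformulation, see e.g.\
\cite[Section~IV]{DeyEtAl2026}, where $-u_ig_i(x,z)\leq 0$ is required for each
$i$ separately. There, $\gamma$ is the sum of $p+1$ constraint functions.

\begin{remark}\label{rem:weak}
Beyond their theorems, Dempe and Mehlitz comment that convexity can be replaced
by weak Wolfe or Mond--Weir duality for each $x\in X$. In that situation,
\eqref{eq:key} is not available, and one bends the line into a curve in the
classical way. Under MFCQ, $A:=h'(\bar w)$ has full row rank. With $d$ from
Lemma~\ref{lem:ray}, the implicit function theorem solves
$h(\bar w+td+A^\top\rho)=0$ for $\rho=\rho(t)$ with $\rho(0)=0$ and
$\rho'(0)=-(AA^\top)^{-1}Ad=0$. By \eqref{eq:ray} and $\rho(t)=o(t)$, the point
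$\bar w+td+A^\top\rho(t)$ satisfies all inequality constraints strictly for
small $t>0$. It is therefore primal and dual feasible with a negative duality
gap, which contradicts weak duality.
\end{remark}

\subsection{Comparison of the arguments}\label{sec:comparison}

Table~\ref{tab:comparison} lists the ingredients of both approaches, apart from
the elementary estimates behind weak duality, which they share.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
\toprule
&\multicolumn{2}{c|}{Lagrange}&\multicolumn{2}{c}{Wolfe, Mond--Weir}\\
&\cite{DempeMehlitz2024}&here&\cite{DempeMehlitz2024}&here\\
\midrule
case distinction on a subsystem&yes&no&yes&no\\
multiplier rule for an auxiliary problem&yes&no&yes&no\\
calculus of limiting normals&yes&no&no&no\\
additional qualification condition&yes&no&no&no\\
\midrule
product rule and \eqref{eq:minorant}&no&yes&no&no\\
expansion along a line (Lemma~\ref{lem:ray})&no&no&no&yes\\
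\bottomrule
\end{tabular}
\caption{Ingredients of the proofs.}
\label{tab:comparison}
\end{table}

For \eqref{eq:LD}, the earlier proof combines optimality conditions for
non-Lipschitzian problems, see \cite[Theorem~6.1(ii)]{Mordukhovich2018}, with
the normal cone formula from \cite[Theorem~6.14]{RockafellarWets1998}.
The additional hypothesis is the price of the first of these tools, and it
disappears with it.

For \eqref{eq:WD} and \eqref{eq:MWD}, the earlier proof invokes the KKT theorem
under MFCQ for a problem with nonlinear equations. The classical proof of that
theorem starts from the direction in Lemma~\ref{lem:ray}, constructs a feasible
curve by the implicit function theorem, and then obtains multipliers from
Farkas' lemma. Theorems~\ref{thm:Wolfe} and~\ref{thm:MondWeir} need only the
first of these three steps, since \eqref{eq:key} tolerates a residual of order
$o(t)$ in the equations.

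Our proofs also give slightly more. They show that no feasible point admits a
direction which is annihilated by $h'$ and has negative inner product with all
active inequality gradients, whatever the rank of $h'$. Hence, deleting
equations whose gradients are spanned by the remaining ones cannot restore
MFCQ.

\section{Conclusions}\label{sec:conclusions}

The irregularity of the three duality-based reformulations can be read off from
two inequalities. The Lagrange duality gap majorizes the complementarity
function and touches it at each feasible point, so \eqref{eq:LD} inherits the
abnormal multiplier of the KKT reformulation. In particular, NSMFCQ fails for
\eqref{eq:LD} without exception. Under the common constraints, the Wolfe duality
gap is bounded below by a term of the order of the residual in the dual
equation, so it cannot decrease to first order along an MFCQ direction.
The latter argument applies to any smooth reformulation which contains
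\eqref{eq:common} and $h(w)=0$ and in which $\gamma$ is a sum of inequality
constraint functions. Regularity can therefore not be gained by splitting the
duality gap in yet another way.

\begin{thebibliography}{99}

\bibitem{BenkoMehlitz2021}
M.~Benko and P.~Mehlitz.
On implicit variables in optimization theory.
\emph{J. Nonsmooth Anal. Optim.} 2 (2021). arXiv:2008.08677.

\bibitem{DempeDutta2012}
S.~Dempe and J.~Dutta.
Is bilevel programming a special case of a mathematical program with
complementarity constraints?
\emph{Math. Program.} 131 (2012), 37--48.

\bibitem{DempeMehlitz2024}
S.~Dempe and P.~Mehlitz.
Duality-based single-level reformulations of bilevel optimization problems.
arXiv preprint, first posted in May 2024.

\bibitem{DeyEtAl2026}
N.~K.~Dey, A.~Jalilzadeh, E.~Yazdandoost Hamedani, S.~R.~Kazi, and A.~Zlotnik.
A bilevel market equilibrium model for natural gas pipeline network operations:
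convex relaxations and single-level reformulations.
arXiv:2610.14339, 2026.

\bibitem{LiLinZhangZhu2023}
Y.~Li, G.-H.~Lin, J.~Zhang, and X.~Zhu.
A novel approach for bilevel programs based on Wolfe duality.
arXiv:2302.06838, 2023.

\bibitem{LiLinZhu2024}
Y.-W.~Li, G.-H.~Lin, and X.~Zhu.
Solving bilevel programs based on lower-level Mond--Weir duality.
\emph{INFORMS J. Comput.} (2024), doi:10.1287/ijoc.2023.0108.
Numbering as in arXiv:2306.15149.

\bibitem{MangasarianFromovitz1967}
O.~L.~Mangasarian and S.~Fromovitz.
The Fritz John necessary optimality conditions in the presence of equality and
inequality constraints.
\emph{J. Math. Anal. Appl.} 17 (1967), 37--47.

\bibitem{Mordukhovich2018}
B.~S.~Mordukhovich.
\emph{Variational Analysis and Applications}. Springer, Cham, 2018.

\bibitem{OuattaraAswani2018}
A.~Ouattara and A.~Aswani.
Duality approach to bilevel programs with a convex lower level.
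In \emph{Proceedings of the American Control Conference}, 2018.
arXiv:1608.03260.

\bibitem{RockafellarWets1998}
R.~T.~Rockafellar and R.~J.-B.~Wets.
\emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{Wolfe1961}
P.~Wolfe.
A duality theorem for non-linear programming.
\emph{Quart. Appl. Math.} 19 (1961), 239--244.

\bibitem{YeZhu1995}
J.~J.~Ye and D.~L.~Zhu.
Optimality conditions for bilevel programming problems.
\emph{Optimization} 33 (1995), 9--27.

\bibitem{YeZhuZhu1997}
J.~J.~Ye, D.~L.~Zhu, and Q.~J.~Zhu.
Exact penalization and necessary optimality conditions for generalized bilevel
programming problems.
\emph{SIAM J. Optim.} 7 (1997), 481--507.

\end{thebibliography}

\end{document}
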